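\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,sectsty}
\usepackage[round]{natbib}
\allsectionsfont{\sffamily}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\title{\textsf{\textbf{A Direct Proof of the Entropy-Rate Bound\\ for Nonstationary Bandit Learning}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a changing environment, the best action is a moving target. Min and Russo showed that the squared per-period regret of any policy is at most its information ratio times the entropy rate of this target. We prove their theorem, in full generality and with the same constant, directly from the definitions. Their three information-theoretic steps (data processing, the chain rule, and the bound of mutual information by entropy) are replaced by one use of $\log u\le u-1$. The key observation is that a product of successive posterior ratios has mean one even if each ratio concerns a different event.
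\end{abstract}

\section{Introduction}

Consider a learner who acts repeatedly while the hidden state of the world changes. Each observation says something about which action is best now, and that knowledge may soon be out of date. \citet{MR} quantify the resulting loss through the inequality
\[
\text{per-period regret}\;\le\;\sqrt{\text{information ratio}\times\text{entropy rate of the optimal actions}}.
\]
The information ratio converts regret into information by definition. What has to be proved is that the information gained about the current optimal action, summed over periods, is at most the entropy of the whole optimal action sequence.

This sum does not telescope, because each term concerns a different random variable. Min and Russo make it telescope by enlarging each term to the information gained about the whole sequence. We show that the sum can be bounded as it stands.

\paragraph{Our contributions.}
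Section~\ref{sec:main} gives a proof of the main theorem of \citet{MR} whose central step is the single line \eqref{eq:key}. It uses the tower property of conditional expectation, $\log u\le u-1$, and convexity of the square. It invokes no lemma and no theorem of information theory. Section~\ref{sec:sat} obtains their satisficing theorem by inserting one more factor in the same line. Section~\ref{sec:path} shows that the argument also controls the information gained along individual sample paths.

\subsection{An illustrative betting game}\label{sec:game}

In period $t$, a market trades one ticket for each action $a$, priced at the posterior probability that $a$ is optimal in that period. Buying a ticket just before the period's observation and selling it just afterwards is a fair bet.

A gambler divides one dollar among accounts, one for each action sequence $x$. Account $x$ receives the prior probability $p(x)$ that $x$ is the optimal sequence, and in period $t$ it stakes its whole balance on ticket $x_t$. Now look at the account of the sequence that turns out to be optimal. In expectation, its log balance starts at minus the entropy and rises in each period by the information gain. It cannot end above zero, since all the accounts together are worth one dollar on average. Hence the total information gain is at most the entropy.

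For example, suppose a fresh fair coin decides in each period which of two arms pays $1$, while the other pays $0$. The observed reward reveals the coin. The correct account starts at $2^{-T}$, doubles $T$ times, and ends with the whole dollar. Every policy has regret $1/2$ and information gain $\log 2$ per period, and every inequality in our proof is an equality.

\subsection{Comments on simplicity}

The original proof, the simplest earlier one we know, is already short for a reader who takes the calculus of mutual information as given. Our saving lies mainly in what the proof rests on. The original passes through the posterior law of the entire optimal sequence and needs a conditional data processing inequality in every period. Ours uses only the probabilities that appear in the theorem's statement: the prior of the sequence and the posteriors of the current optimal action. Its whole information bound takes about as much work as the usual proof of Gibbs' inequality, which is one ingredient of data processing. Appendix~\ref{app:compare} compares the two arguments from the same starting point.

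\subsection{Literature review}

The \emph{information-theoretic approach} to regret is due to \citet{RVR}, and we keep their reduction from regret to total information gain. \citet{LS} replace entropy with a general convex potential, which they telescope along a martingale. The entropy-rate bound and its satisficing version, Theorems~\ref{thm:main} and~\ref{thm:sat} below, belong to \citet{MR}. More recently, \citet{SRP} proved an entropy-rate bound for a policy that seeks information about future optimal actions. Their analysis also works with posteriors of action sequences.

Our tools come from \emph{gambling and sequential prediction}. \citet{Kelly} identified information with the expected growth of log wealth, and \citet{PKW} treat causal side information. Mixing over sequences and then retaining one term of the mixture is the standard way to track a changing expert \citep{Vovk,KdR}. \citet{WR} use the prior-to-posterior ratio of a fixed parameter as a martingale. Deriving an information inequality from a mean-one identity is familiar in \emph{statistical physics}, where sums of realized information gains appear in the study of repeated feedback \citep{HV}; see \citet{HH} for a gambling version. We claim none of these devices as new. Our contribution is to combine them into a direct proof of the entropy-rate bound, which we have not seen elsewhere.

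\section{Problem Setup}\label{sec:setup}

We use the model of \citet{MR}. In each period $t\in\mathbb{N}$ the learner picks $A_t$ from a finite set $\A$ and observes $O_t=g(A_t,\theta_t,W_t)$. Here $\theta=(\theta_t)$ is a latent state process and $W=(W_t)$ is i.i.d.\ noise. The reward of action $a$ is $R_{t,a}=R(g(a,\theta_t,W_t),a)$, and rewards are integrable.

The history is $\F_t=(A_1,O_1,\dots,A_t,O_t)$, with $\F_0$ empty. A policy $\pi$ selects $A_t$ from $\F_{t-1}$ and a seed $\tilde W_t$, where $\tilde W$ is independent of $(\theta,W)$. The learner does not affect the states: $(\theta_s)_{s>t}$ is independent of $\F_t$ given $\theta_{1:t}=(\theta_1,\dots,\theta_t)$.

The optimal action $A_t^*$ is a function of $\theta_t$ that maximizes $\E[R_{t,a}\mid\theta_t]$ over $a$. Regret is measured by
\[
\Delta_t:=\E[R_{t,A_t^*}-R_{t,A_t}],\qquad
\bar\Delta_T(\pi):=\frac1T\sum_{t=1}^T\Delta_t,\qquad
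\bar\Delta_\infty(\pi):=\limsup_{T\to\infty}\bar\Delta_T(\pi).
\]

\section{Information Theoretic Preliminaries}

We need only the definitions, in the form used by \citet{RVR}. Logarithms are natural.

\begin{definition}\label{def:info}
Let $X$ take finitely many values, and let $Y,Z$ be arbitrary random variables. With $p(x):=\Prob(X=x)$ and $p_Z(x):=\Prob(X=x\mid Z)$,
\[
H(X):=-\E\log p(X),\qquad H(X\mid Z):=-\E\log p_Z(X),
\]
\[
I(X;Y):=H(X)-H(X\mid Y),\qquad I(X;Y\mid Z):=H(X\mid Z)-H(X\mid Y,Z).
\]
\end{definition}

Almost surely $p_Z(X)>0$, since $\Prob(X=x,\,p_Z(x)=0)=\E[p_Z(x)\mathbb{I}\{p_Z(x)=0\}]=0$. Also $-\E\log p_Z(X)=-\sum_x\E[p_Z(x)\log p_Z(x)]$ is finite. These logarithms can therefore be added and subtracted inside expectations.

\begin{definition}
The entropy rates of the optimal action process are
\[
\bar H_T(A^*):=\frac{H(A^*_{1:T})}{T},\qquad \bar H_\infty(A^*):=\limsup_{T\to\infty}\bar H_T(A^*).
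\]
\end{definition}

\section{A Direct Analysis of Dynamic Regret}\label{sec:main}

\subsection{Information gain and the information ratio}

The observation in period $t$ multiplies the probability that $a$ is currently optimal by
\[
L_t(a):=\frac{\Prob(A_t^*=a\mid\F_t)}{\Prob(A_t^*=a\mid\F_{t-1})},
\]
which we set to $1$ if the denominator vanishes. By Definition~\ref{def:info}, the information gain is
\begin{equation}\label{eq:gain}
G_t:=I\big(A_t^*;(A_t,O_t)\mid\F_{t-1}\big)=\E\log L_t(A_t^*).
\end{equation}
The information ratio is $\Gamma(\pi):=\sup_t\Delta_t^2/G_t$, with $0/0=0$ and $c/0=\infty$ for $c>0$. When finite, it is the least nonnegative constant with $\Delta_t^2\le\Gamma(\pi)G_t$ for all $t$.\footnote{The ratio presupposes the familiar fact $G_t\ge0$. For completeness, $-G_t\le\E[1/L_t(A_t^*)]-1\le0$, where the last step conditions on $\F_t$.} When it is infinite, the bounds below are read as $+\infty$ and there is nothing to prove.

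\subsection{Main result}

\begin{theorem}[\citealp{MR}, Theorem 1]\label{thm:main}
For every policy $\pi$ and every $T\in\mathbb{N}$,
\[
\bar\Delta_T(\pi)\le\sqrt{\Gamma(\pi)\,\bar H_T(A^*)}
\qquad\text{and}\qquad
\bar\Delta_\infty(\pi)\le\sqrt{\Gamma(\pi)\,\bar H_\infty(A^*)}.
\]
\end{theorem}

\begin{proof}
Let $p$ be the law of $X:=A^*_{1:T}$, and put $M(x):=\prod_{t=1}^T L_t(x_t)\ge0$ for $x\in\A^T$. Each $L_t(a)$ is a function of $\F_t$, and the tower property gives $\E[L_t(a)\mid\F_{t-1}]=1$. So $\E M(x)=1$ for every fixed $x$. By \eqref{eq:gain} and $\log u\le u-1$, and since $p(X)M(X)$ is one term of the sum over $x$,
\begin{equation}\label{eq:key}
\sum_{t=1}^T G_t-H(X)\;=\;\E\log\big(p(X)M(X)\big)\;\le\;\E\Big[\sum_{x}p(x)M(x)\Big]-1\;=\;0.
\end{equation}
Hence $\bar\Delta_T(\pi)^2\le\frac1T\sum_t\Delta_t^2\le\frac{\Gamma(\pi)}{T}\sum_tG_t\le\Gamma(\pi)\bar H_T(A^*)$. Take square roots, and then the limit superior.
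\end{proof}

\begin{remark}
The proof uses only that $\A$ is finite and that $\F_t$ extends $\F_{t-1}$. States and outcomes may lie in arbitrary spaces, and no stationarity, Markov or sub-Gaussian assumption enters.
\end{remark}

\section{Extension 1: Satisficing Action Sequences}\label{sec:sat}

When the optimal action changes too fast to follow, \citet{MR} compete with a \emph{satisficing action sequence}. This is any $\A$-valued sequence $A^\dagger=f(\theta,\xi)$, where $\xi$ is independent of $(\theta,W,\tilde W)$. Define $\bar\Delta_T(\pi;A^\dagger)$ and $\Gamma(\pi;A^\dagger)$ by substituting $A^\dagger$ for $A^*$, and let $\bar I_T(A^\dagger;\theta):=I(A^\dagger_{1:T};\theta_{1:T})/T$. As before, $T=\infty$ denotes the limit superior.

\begin{theorem}[\citealp{MR}, Theorem 2]\label{thm:sat}
For every policy $\pi$, satisficing action sequence $A^\dagger$, and $T\in\mathbb{N}\cup\{\infty\}$,
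\[
\bar\Delta_T(\pi;A^\dagger)\le\sqrt{\Gamma(\pi;A^\dagger)\,\bar I_T(A^\dagger;\theta)}.
\]
\end{theorem}

\begin{proof}
Fix a finite $T$ and define $X,p,M,G_t$ with $A^\dagger$ in place of $A^*$. Let $r(x):=\Prob(X=x\mid\theta_{1:T})$. Because $\xi$ is independent of $(\theta,\F_T)$, the probability $\Prob(X=x\mid\theta,\F_T)$ is a function of $\theta$ alone. Because $\theta$ is independent of $\F_T$ given $\theta_{1:T}$, it follows that $\Prob(X=x\mid\theta_{1:T},\F_T)=r(x)$. Apply $\log u\le u-1$ and then condition on $(\theta_{1:T},\F_T)$:
\[
\sum_{t=1}^TG_t-I(X;\theta_{1:T})
=\E\log\frac{p(X)M(X)}{r(X)}
\le\E\Big[\sum_{x:\,r(x)>0}p(x)M(x)\Big]-1\le0.
\]
Conclude as in Theorem~\ref{thm:main}.
\end{proof}

\section{Extension 2: Information Gain Along Sample Paths}\label{sec:path}

Data processing compares averages, whereas one account is worth at most the gambler's total on every sample path. Our argument therefore also bounds the realized information gain. We use the inequality of \citet{Ville}: a nonnegative martingale with $Z_0=1$ satisfies $\Prob(\sup_TZ_T\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.

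\begin{proposition}\label{prop:path}
Let $p_T$ be the law of $A^*_{1:T}$ and let $\delta\in(0,1)$. Under any policy, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\log L_t(A_t^*)\le\log\frac1{p_T(A^*_{1:T})}+\log\frac1\delta
\qquad\text{for all }T\in\mathbb{N}.
\]
\end{proposition}

\begin{proof}
Put $Z_0:=1$ and $Z_T:=\sum_{x\in\A^T}p_T(x)\prod_{t\le T}L_t(x_t)$. Conditioning on $\F_{T-1}$ removes the last factor of each product, and summing over $x_T$ turns $p_T$ into $p_{T-1}$. So $Z$ is a nonnegative martingale. With probability at least $1-\delta$, we thus have $p_T(A^*_{1:T})\prod_{t\le T}L_t(A_t^*)\le Z_T<1/\delta$ for all $T$. Take logarithms.
\end{proof}

\section{Conclusion and Open Questions}

The entropy-rate bound follows from the fact that a mixture of fair bets is fair. Proving it this way requires no account of what the learner knows about past or future optimal actions.

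Proposition~\ref{prop:path} concerns realized information. It does not by itself bound realized regret, since the information ratio compares only expectations. It would be useful to know which policies satisfy a one-period condition strong enough to turn it into a high-probability regret bound in terms of $\log(1/p_T(A^*_{1:T}))$.

\appendix

\section{Comparison with Min and Russo (2023)}\label{app:compare}

Nothing in this appendix is needed for our proof. Both arguments reduce Theorem~\ref{thm:main} to $\sum_tG_t\le H(X)$, where $X=A^*_{1:T}$. The earlier one continues
\[
\sum_{t=1}^TG_t\;\le\;\sum_{t=1}^TI\big(X;(A_t,O_t)\mid\F_{t-1}\big)\;=\;I(X;\F_T)\;\le\;H(X).
\]
Starting from Definition~\ref{def:info}, the standard justification runs as follows.
\begin{enumerate}
\item Introduce the posterior of the whole sequence $X$ at each time $0,\dots,T$.
\item For each $t$, factor the posteriors at times $t-1$ and $t$ into the law of $A_t^*$ and the law of $X$ given $A_t^*$.
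\item Identify $I(X;(A_t,O_t)\mid\F_{t-1})-G_t$ as the expected relative entropy between the two laws of $X$ given $A_t^*$.
\item Show that this is nonnegative by applying $\log u\le u-1$ conditionally on $(\F_t,A_t^*)$.
\item Telescope the enlarged terms to $H(X)-H(X\mid\F_T)$.
\item Discard $H(X\mid\F_T)\ge0$.
\end{enumerate}
Our proof checks that $\E M(x)=1$ and then applies \eqref{eq:key}. The table summarizes the difference.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Min and Russo & This paper\\
\midrule
Information-theoretic results invoked & three & none\\
Uses of $\log u\le u-1$, once those are proved & $T$, conditional & one, unconditional\\
Posteriors of the whole sequence & $T+1$ & none\\
Periods are combined by & enlarging, then telescoping & the tower property\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
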